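\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{\textbf{Optimal Estimation of Interactive Fixed Effects Dynamic Panel Regression with Unknown Nonlinear Measurement Error}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a dynamic linear panel model with interactive fixed effects whose outcome is seen only through an unknown, noisy, nonlinear and unit-specific reporting rule. The reports may be binary, and the distribution of the shocks is unknown. With $n=NT$ observations, we estimate the dynamic coefficient $\alpha_0$ with error $n^{-1/2}\exp\{\sqrt{\log(1/|\alpha_0|)\log n}\}$, up to powers of $\log n$. For $\alpha_0>0$, a minimax lower bound shows that the parametric rate is unattainable and that no smaller constant in the exponent is valid at all levels of instrument relevance.

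JEL Classification: C14, C23, C26
\end{abstract}

\section{Introduction}

We ask how well the persistence of a latent variable $Y_{it}^*$ can be learned when the way it is reported is unknown:
\begin{eqnarray}
Y_{it}^* &=& \alpha_0Y_{it-1}^*+\lambda_i'f_t+\epsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T, \label{latent}\\
Y_{it} &=& h_i(Y_{it}^*,F_t,v_{it}). \label{report}
\end{eqnarray}
Only $Y_{it}$ is observed. The factor $f_t$ has known dimension $R\ge0$, and $v_{it}$ is reporting noise. We work with the solution
\[
Y_{it}^*=\lambda_i'F_t+X_{it},\qquad F_t=\sum_{s\ge0}\alpha_0^sf_{t-s},\qquad X_{it}=\sum_{s\ge0}\alpha_0^s\epsilon_{it-s}.
\]
The reporting rule $h_i$ and the distribution of $\epsilon_{it}$ are unknown and may differ across units. Reports may be rounded, bracketed, top-coded, mean-reverting or binary, and they may respond to the aggregate state $F_t$.\footnote{Additive individual effects in (\ref{latent}) are absorbed by $h_i$.}

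Lee, Moon and Weidner (2012), hereafter LMW, analyze (\ref{latent}) with classical measurement error. They use lagged reports as instrumental variables (IVs) and obtain the rate $\sqrt{NT}$. Validation studies find that survey errors are not classical (Bound, Brown and Mathiowetz, 2001), and LMW point out that their IVs remain valid in a linear reporting model with random coefficients.

Two difficulties arise without linearity. First, no quasi-difference $Y_{it}-\alpha Y_{it-1}$ has finite memory in general, so lagged reports are invalid IVs. Second, the interactive effects sit inside an unknown function. They cannot be subtracted, and they change the response of the report to the latent variable from one period to the next.

Our main contribution is to determine the cost of this generality. With $n=NT$, define
\begin{equation}
\rho_n(\alpha)=n^{-1/2}\exp\left\{\sqrt{\log(1/|\alpha|)\,\log n}\right\}. \label{rate}
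\end{equation}
We construct an estimator whose error is $\rho_n(\alpha_0)$ up to powers of $\log n$. The loss relative to the rate of LMW is thus smaller than every power of $n$. No validation data, completeness condition or normalization of the reports is used. We also prove that no estimator can avoid a loss of this form, even one that is told the reporting rule.

The closest general results concern identification. Hu and Schennach (2008), Hu and Shum (2012) and Arellano, Blundell and Bonhomme (2017) identify latent nonlinear models under injectivity conditions on conditional expectation operators. Such conditions exclude finitely-valued reports of a continuous variable. Gassiat, Le Corff and Leh\'ericy (2020) dispense with injectivity when the noise is additive and independent, and prove consistency. Rates are available for additive errors (Dedecker, Samson and Taupin, 2014; Wilhelm, 2015) and for Gaussian autoregressions observed through their signs (Kedem, 1980). Hayakawa and Yamagata (2026) treat interactive effects and non-classical errors in short panels with a linear covariance structure. We know of no earlier rate, upper or lower, for $\alpha_0$ when both the shock distribution and a nonseparable reporting rule are unknown.

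\section{Estimation by Repeated Quasi-Differencing}

Let $g_i(y,a)=E\,h_i(y,a,v_{it})$ and
\[
G_k(a,\bar a)=\frac1N\sum_{i=1}^NE\left[g_i(\lambda_i'a+X_{i0},a)\,g_i(\lambda_i'\bar a+X_{ik},\bar a)\right].
\]
When $k$ exceeds the memory of $v_{it}$, this is the average cross moment of reports made $k$ periods apart, in aggregate states $a$ and $\bar a$. Lemma \ref{l.exp} gives an asymptotic series
\begin{equation}
G_k(a,a)\sim c_0(a)+c_1(a)\alpha_0^k+c_2(a)\alpha_0^{2k}+\cdots, \label{series}
\end{equation}
whose coefficients do not depend on $k$. The term $c_0$ is the contribution of the fixed effects, and the terms with $j\ge2$ are due to nonlinearity. Our first step estimates the left side at one value of $a$, common to all $k$. The second step differences out a growing number of terms.\footnote{For Gaussian shocks, (\ref{series}) is the Hermite expansion used by Granger and Newbold (1976). We use Appell polynomials, as Avram and Taqqu (1987) do for linear processes. Step 1 combines the cross-sectional averages of Pesaran (2006) with the matching of periods in Honor\'e and Kyriazidou (2000). Step 2 is a form of Richardson extrapolation with an unknown ratio.}

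For a tuning constant $b$, set
\[
\ell=\log n,\qquad D=\lceil\ell\rceil,\qquad m=\lceil b\log\ell\rceil,\qquad \nu=\ell^{-b},\qquad T_0=T-D.
\]

\medskip\noindent\textbf{Step 1.} Given weights $\omega_i\in[-1,1]^R$, compute
\[
\hat P_t=\frac1N\sum_i\omega_iY_{it},\qquad S_{tk}=\frac1N\sum_iY_{it}Y_{it+k},\qquad m\le k\le D.
\]
We run a local polynomial regression of $S_{tk}$ on $(\hat P_t,\hat P_{t+k})$. Let $\mathcal K(z)=\prod_{r=1}^{2R}(1-z_r^2)_+$. Let the vector $\phi(z)$ be an orthonormal basis in $L^2(\mathcal K\,dz)$ of the polynomials of degree at most $D$. For $\mu$ in the grid $\nu\mathbb Z^R\cap[-1,1]^R$, put
\[
\hat z_t=(\hat P_t-\mu,\ \hat P_{t+k}-\mu)/\nu,\qquad \hat M_k(\mu)=\frac1{T_0}\sum_{t=1}^{T_0}(\mathcal K\phi\phi')(\hat z_t).
\]
Choose $\hat\mu$ to maximize $\min_k\lambda_{\min}(\hat M_k(\mu))$. With $\mu=\hat\mu$, set
\[
\hat\gamma_k=\phi(0)'\hat M_k(\hat\mu)^{-1}\frac1{T_0}\sum_{t=1}^{T_0}(\mathcal K\phi)(\hat z_t)\,S_{tk}.
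\]
When $R=0$, $\hat\gamma_k$ is simply the average of $S_{tk}$ over $t\le T_0$.

\medskip\noindent\textbf{Step 2.} Compute a pilot estimate and a differencing order,
\[
\tilde\alpha=\frac{\hat\gamma_{m+2}-\hat\gamma_{m+1}}{\hat\gamma_{m+1}-\hat\gamma_m},\qquad J=\left\lceil\sqrt{\ell/\log(1/|\tilde\alpha|)}\right\rceil.
\]
Write $\psi(z;\alpha)=\prod_{j=0}^J(z-\alpha^j)=\sum_{r=0}^{J+1}\psi_r(\alpha)z^r$. The estimator is
\[
\hat\alpha\in\arg\min_{|\alpha-\tilde\alpha|\le\ell^{-2}}|\hat\Psi(\alpha)|,\qquad \hat\Psi(\alpha)=\sum_{r=0}^{J+1}\psi_r(\alpha)\hat\gamma_{m+r}.
\]
If any of these operations is undefined, set $\hat\alpha=0$.

This is still an IV method. With $\mathsf L$ the lag operator, $\hat\Psi(\alpha)$ is the moment of the residual $\prod_{j=0}^J(1-\alpha^j\mathsf L)Y_{it}$ with the instrument $Y_{it-m-J-1}$, holding the aggregate state fixed. The residual of LMW uses the factor $j=1$ alone.

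\section{Asymptotic Results}

Fix an integer $B\ge\max(R,2)$ and let $A=\{a\in\mathbb R^R:|a|<2\}$.

\begin{assumption}\label{a.model}
(i) $1/B\le|\alpha_0|\le1-1/B$. The loadings are nonrandom, with $|\lambda_i|\le B$.
(ii) For each $i$, the $\epsilon_{it}$ are iid over $t$ with a smooth density $p_i$. For all $j\ge1$, $\int|p_i^{(j)}|\le(Bj)^{Bj}$ and $E|\epsilon_{it}|^j\le(Bj)^{Bj}$. The $v_{it}$ are identically distributed over $t$, and $(v_{is})_{s\le t}$ is independent of $(v_{is})_{s>t+B}$. The $2N+1$ sequences $\{F_t\}$, $\{\epsilon_{it}\}_t$, $\{v_{it}\}_t$ are independent.
(iii) $h_i$ is measurable and $|h_i|\le1$. For every $y$, $g_i(y,\cdot)$ is smooth on $A$, with partial derivatives of order $j\ge1$ bounded by $(Bj)^{Bj}$.
(iv) $|F_t|\le1$. There is a ball $A_0$ of radius $1/B$ on which, for every $t$, the conditional law of $F_t$ given $(F_s)_{s\le t-B}$ dominates $1/B$ times Lebesgue measure.
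\end{assumption}

Part (ii) covers normal and logistic shocks and finite mixtures of normals. It allows moving average reporting noise of unknown order. Part (iii) requires no continuity in $y$, and its smoothness condition is void when the rule does not depend on $F_t$. Boundedness can always be arranged by replacing $Y_{it}$ with $\tanh Y_{it}$. Part (iv) says that the aggregate state keeps returning to some region. After rescaling, it holds for large $B$ if the $f_t$ are iid and bounded, with a density bounded below on a ball. Stationarity of $F_t$ is not required.

For the next assumption, define $H_i(y,a)=E\,g_i(y+X_{i0},a)$ and
\begin{eqnarray*}
c_1(a)&=&\frac1N\sum_i\partial_yH_i(\lambda_i'a,a)\,\mathrm{Cov}\big(g_i(\lambda_i'a+X_{i0},a),X_{i0}\big),\\
\Pi(a)&=&\frac1N\sum_i\omega_iH_i(\lambda_i'a,a).
\end{eqnarray*}

\begin{assumption}\label{a.rel}
(i) $c_1(a)\ge\kappa>0$ for all $a\in A$.
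(ii) The weights $\omega_i$ are known and nonrandom, and $|\Pi(a)-\Pi(\bar a)|\ge|a-\bar a|/B$ for all $a,\bar a\in A$.
\end{assumption}

Part (i) is the relevance condition. If $g_i$ is monotone in $y$, the two factors in the $i$th term of $c_1$ have the same sign. It is then enough that a positive fraction of the units give informative reports. Part (ii) is a nonlinear version of the rank condition of Pesaran (2006). Proposition \ref{p.weights} replaces it by a strong factor condition. When $R=0$, Assumptions \ref{a.model}(iv) and \ref{a.rel}(ii) are dropped.

Let $\mathcal P_n(B,\kappa)$ be the set of models that satisfy both assumptions. The relevance level $\kappa$ may depend on $n$.

\begin{theorem}\label{t.upper}
Let $N^{1/B}\le T\le BN$ and $\kappa\ge\ell^{-B}$. There are constants $b_0$ and $C$, depending only on $B$, such that for $b_0\le b\le\log\ell$,
\[
\sup_{P\in\mathcal P_n(B,\kappa)}P\left(|\hat\alpha-\alpha_0|>\ell^{Cb}\rho_n(\alpha_0)\right)\to0\qquad\text{as }n\to\infty.
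\]
If $R=0$, the restriction on $(N,T)$ can be replaced by $T\ge2D$.
\end{theorem}

A fixed $b\ge b_0$ loses only a power of $\log n$. The choice $b=\log\ell$ needs no knowledge of $B$ and loses a factor $\exp\{o(\sqrt{\log n})\}$. The last statement includes a single time series.

\begin{theorem}\label{t.lower}
Fix $\alpha_0\in(0,1)$ and $R\ge0$. There are positive constants $B_0,\kappa_0,C$, depending only on $(\alpha_0,R)$, with the following property. Let $B\ge B_0$, $0<\kappa\le\kappa_0$ and $N\ge R$. For large $n$, $\mathcal P_n(B,\kappa)$ contains two models $P_0,P_1$ with the same weights and reporting rules, and with coefficients $\alpha_0$ and $\alpha_1=\alpha_0-\delta$, such that
\[
\ell^{-C}e^{-C\sqrt{\kappa\ell}}\rho_n(\alpha_0)\le\delta\le\rho_n(\alpha_0)
\]
and the Kullback--Leibler divergence between the laws of the data is at most $C/\ell$. Hence every estimator $\check\alpha$ satisfies
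\[
\max_{s\in\{0,1\}}P_s\left(|\check\alpha-\alpha_s|\ge\delta/2\right)\ge\tfrac12-o(1).
\]
\end{theorem}

To compare the two bounds, consider the models whose coefficient is within $1/\ell$ of a given $\alpha_0>0$. For $\ell^{-B}\le\kappa\le1/\ell$, the minimax rate is $\rho_n(\alpha_0)$ up to powers of $\log n$. For a fixed small $\kappa$, the minimax rate is
\[
n^{-1/2}\exp\left\{s_n\sqrt{\log(1/\alpha_0)\log n}\right\},\qquad 1-C\sqrt\kappa-o(1)\le s_n\le1+o(1).
\]
Uniform $\sqrt{NT}$-consistency is therefore impossible, even up to logarithms. The constant in the exponent of (\ref{rate}) is the smallest one that is valid for every fixed $\kappa>0$.

When reports depend monotonically on the latent variable and not on the aggregate state, the weights can be learned from the data.

\begin{proposition}\label{p.weights}
Suppose that $g_i(y,a)=g_i(y)$ is nondecreasing. Write $H_i(y)$ for $H_i(y,a)$ and $\dot H_i$ for its derivative, and let $\chi_i=\inf_{a\in A}\dot H_i(\lambda_i'a)$. Theorem \ref{t.upper} remains true if Assumption \ref{a.rel}(ii) is replaced by
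\begin{equation}
\lambda_{\min}\left(\frac1N\sum_i\chi_i^2\lambda_i\lambda_i'\right)\ge1/B. \label{strong}
\end{equation}
The weights are then computed as in Section \ref{s.weights} from the first $O(\ell^3)$ periods, which are discarded afterwards.
\end{proposition}

\section{Examples}

\noindent\textbf{Classical error: }Let the report be $Y_{it}^*+\eta_{it}$, with $\epsilon_{it}$ and $\eta_{it}$ identically distributed across units. After the $\tanh$ transformation, $g(y)=E\tanh(y+\eta_{it})$ is strictly increasing. Both $c_1$ and $\chi_i$ are then bounded away from zero, and (\ref{strong}) reduces to the usual strong factor condition on the loadings. The loadings may have mean zero, as in the simulation design of LMW.

\medskip\noindent\textbf{Binary reports: }Let $R=0$, let the shocks be centered normal, and let $Y_{it}=\mathrm{sign}(Y_{it}^*)$. Then $G_k=(2/\pi)\arcsin(\alpha_0^k)$. The moment condition $E[(Y_{it}-\alpha Y_{it-1})Y_{it-2}]=0$ is solved by $\arcsin(\alpha_0^2)/\arcsin(\alpha_0)$, which is about $0.749$ when $\alpha_0=0.8$. The usual IV estimator is thus inconsistent. Theorem \ref{t.upper} applies with $c_1=2/\pi$, and $\hat\alpha$ uses neither normality nor the form of the rule.

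\section{Discussions}

\noindent\textbf{Choice of Lag Length: }With $J$ quasi-differences, the remaining nonlinearity is of order about $|\alpha_0|^{J^2/2}$, while the sensitivity of the moment to $\alpha$ is of order about $|\alpha_0|^J$. Equating the first quantity with $n^{-1/2}$ gives the rule for $J$ in Step 2. The second quantity then gives (\ref{rate}). Theorem \ref{t.lower} applies to all estimators, so it also limits what other instruments, higher moments or the full likelihood can achieve.

\bigskip\noindent\textbf{Scope: }Three comments delimit the results.
\begin{enumerate}
\item \textbf{Inference}: By Theorem \ref{t.upper}, the interval $\hat\alpha\pm e^{(\log\ell)^3}\rho_n(\hat\alpha)$ has coverage tending to one uniformly. We do not derive a limit distribution. The tuning is designed for the asymptotic argument and has not been studied in simulations.
\item \textbf{Validation data}: The two models in Theorem \ref{t.lower} share their reporting rule. Knowing the rule therefore does not restore the parametric rate as long as the shock distribution is unknown.
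\item \textbf{Open cases}: The lower bound is proved for $\alpha_0>0$ and does not determine the exact constant at a fixed $\kappa$. In its construction the factor enters through the reports only. We do not know whether the smaller class of Proposition \ref{p.weights} admits a faster rate.
\end{enumerate}

\section{Appendix}

Notation: Write $\tau=\log(1/|\alpha_0|)$. Except in Section \ref{s.lower}, the positive constants $c,C$ depend only on $B$. They may change from line to line. Statements made for large $n$, or with probability approaching one (wpa1), are uniform over the models and over $b_0\le b\le\log\ell$. Note that $\ell^{Cb}=n^{o(1)}$.

\subsection{Two Preliminary Lemmas}

Write $X_{ik}=\alpha_0^kX_{i0}+Z_{ik}$, where $Z_{ik}$ is independent of $X_{i0}$. For $k\ge1$, the densities of $X_{i0}$ and $Z_{ik}$ are convolutions of $p_i$ with probability measures. They therefore satisfy the derivative bounds in Assumption \ref{a.model}(ii).

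\begin{lemma}\label{l.exp}
For each $a\in A$ there are numbers $c_j(a)$, with $c_1(a)$ as in Section 3 and $|c_j(a)|\le(Cj)^{Cj}$ for $j\ge1$, such that for all $J,k\ge1$,
\[
\Big|G_k(a,a)-\sum_{j=0}^Jc_j(a)\alpha_0^{jk}\Big|\le(CJ)^{CJ}|\alpha_0|^{k(J+1)}.
\]
\end{lemma}

\noindent\textbf{Proof.} Fix $i$ and $a$. Put $X=X_{i0}$, $g(x)=g_i(\lambda_i'a+x,a)$, $H(y)=Eg(y+X)$ and $U(x)=Eg(\alpha_0^kx+Z_{ik})$. Moving derivatives onto the density of $Z_{ik}$ gives $|U^{(j)}|\le|\alpha_0|^{jk}(Bj)^{Bj}$. By stationarity $EU(y+X)=H(\alpha_0^ky)$, so
\begin{equation}
EU^{(j)}(X)=\alpha_0^{jk}H^{(j)}(0). \label{eigen}
\end{equation}
Define the Appell polynomials $Q_j$ recursively by $x^j=\sum_{r\le j}\binom jrE(X^{j-r})Q_r(x)$. Then $Q_0=1$ and $Q_1(x)=x-EX$. By linearity, every polynomial $\bar U$ of degree at most $J$ satisfies
\begin{equation}
\bar U(x)=\sum_{j=0}^JE[\bar U^{(j)}(X)]\,Q_j(x)/j!. \label{appell}
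\end{equation}
Let $\sigma=\max\{1,(E|X|^{J+1})^{1/(J+1)}\}$. Minkowski's inequality gives $\sigma\le CJ^B$. For $1\le j\le J$, the numbers $e_j=E|Q_j(X)|/j!$ satisfy
\[
e_j\le\frac{\sigma^j}{j!}+\sum_{r<j}\frac{\sigma^{j-r}}{(j-r)!}\,e_r.
\]
Since $1/3+e^{1/3}-1<1$, induction gives $e_j\le(3\sigma)^j$.

Now let $\bar U$ be the Taylor polynomial of $U$ of degree $J$ at zero. For $0\le j\le J$,
\[
E|U^{(j)}(X)-\bar U^{(j)}(X)|\le\sigma^{J+1}\sup|U^{(J+1)}|\le(CJ)^{CJ}|\alpha_0|^{k(J+1)}.
\]
Combining this with (\ref{eigen}) and (\ref{appell}), we find that $E[g(X)g(X_{ik})]=E[g(X)U(X)]$ differs from
\[
\sum_{j=0}^J\alpha_0^{jk}H^{(j)}(0)\,E[g(X)Q_j(X)]/j!
\]
by at most $(CJ)^{CJ}|\alpha_0|^{k(J+1)}$. The $j$th coefficient does not depend on $J$ or $k$. Taking $J=j$ in the bound on $e_j$ shows that it is at most $(Cj)^{Cj}$ in absolute value. Averaging over $i$ completes the proof. \hfill$\square$

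\begin{lemma}\label{l.mix}
The joint law of $(X_{is},v_{is})_{s\le t}$ and $(X_{is},v_{is})_{s\ge t+r}$ is within $C|\alpha_0|^r$ of the product of its marginals in total variation.
\end{lemma}

\noindent\textbf{Proof.} We may take $r>B$, so that the two blocks of $v$ are independent. The laws of $\alpha_0^rx+Z_{ir}$ and $\alpha_0^r\bar x+Z_{ir}$ are within $|\alpha_0|^r|x-\bar x|\int|p_i^{(1)}|$ in total variation. Integrate $x$ and $\bar x$ against the stationary law and use the Markov property. \hfill$\square$

\subsection{Proof of the Upper Bound}

Steps 1 to 4 show that wpa1 there is a random $\hat a\in A$ with
\begin{equation}
\max_{m\le k\le D}|\hat\gamma_k-G_k(\hat a,\hat a)|\le\varepsilon_n:=\ell^{Cb}n^{-1/2}. \label{first}
\end{equation}
We take $n$ so large that $m>B$. If $R=0$, then $\hat\gamma_k$ is unbiased, and its variance is at most $C\ell/n$ by Lemma \ref{l.mix}. In that case (\ref{first}) follows from Chebyshev's inequality and a union bound. So let $R\ge1$, and note that $N,T\ge n^c$ for large $n$.

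\begin{itemize}
\item Step 1 (smoothness): The $i$th term of $G_k(a,\bar a)$ is
\[
\iint g_i(y,a)g_i(\bar y,\bar a)\,p_X(y-\lambda_i'a)\,p_Z\big(\bar y-\lambda_i'\bar a-\alpha_0^k(y-\lambda_i'a)\big)\,dy\,d\bar y,
\]
where $p_X$ and $p_Z$ are the densities of $X_{i0}$ and $Z_{ik}$. By Leibniz's rule, the partial derivatives of $G_k$ of order $j$ are bounded by $(Cj)^{Cj}$. The same holds for $\Pi$.

Assumption \ref{a.rel}(ii) gives $\|(\nabla\Pi)^{-1}\|\le B$. Thus $\Pi$ is a diffeomorphism of $A$ onto an open set. The image of a ball in $A$ with center $a$ and radius $r$ contains the open ball with center $\Pi(a)$ and radius $r/B$. Define
\[
\Gamma_k(x,\bar x)=G_k(\Pi^{-1}(x),\Pi^{-1}(\bar x)).
\]
A derivative of $\Gamma_k$ of order $j$ is a sum of at most $(Cj)^j$ products with at most $3j+1$ factors each. The factors are entries of $(\nabla\Pi)^{-1}$, or derivatives of $\Pi$ and $G_k$ whose orders add up to at most $2j$. This follows by induction from the chain rule and $d(M^{-1})=-M^{-1}(dM)M^{-1}$. Hence these derivatives are also bounded by $(Cj)^{Cj}$.

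Let $P_t=\Pi(F_t)$. Call $\mu$ admissible if $|\mu-P_t|_\infty\le2\nu$ for some $t$. For large $n$, the cube $\mathcal C_\mu=\mu+[-2\nu,2\nu]^R$ then lies in $\Pi(A)$. The Taylor polynomial $\bar\Gamma_k$ of $\Gamma_k$ of degree $D$ at $(\mu,\mu)$ satisfies
\begin{equation}
\sup_{\mathcal C_\mu\times\mathcal C_\mu}|\Gamma_k-\bar\Gamma_k|\le(CD)^{CD}(C\nu)^{D+1}\le1/n, \label{taylor}
\end{equation}
provided $b_0$ is large enough.

\item Step 2 (sampling errors): Put
\[
d_{tk}=S_{tk}-\Gamma_k(P_t,P_{t+k}),\qquad e_{tk}=(\hat P_t-P_t,\ \hat P_{t+k}-P_{t+k}).
\]
Given $F=\{F_t\}$, both are averages of $N$ independent, bounded, centered terms. By Hoeffding's inequality and a union bound, wpa1
\begin{equation}
\max_{t,k}(|d_{tk}|+|e_{tk}|)\le C\sqrt{\ell/N}. \label{hoeff}
\end{equation}
The estimator does not depend on the choice of orthonormal basis, so take $\phi$ to consist of products of Jacobi polynomials. There are at most $(D+1)^{2R}$ of them. On $[-1,1]^{2R}$, they and their first derivatives are bounded by $D^C$. Hence $|\phi(0)|\le\ell^C$, and $\mathcal K\phi$ and $\mathcal K\phi\phi'$ have supremum norms and Lipschitz constants at most $\ell^C$ on $\mathbb R^{2R}$.

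Define $z_t$ as $\hat z_t$, with $P$ in place of $\hat P$, and let
\[
V_k(\mu)=\frac1{T_0}\sum_t(\mathcal K\phi)(z_t)\left[d_{tk}-\nabla\Gamma_k(P_t,P_{t+k})'e_{tk}\right].
\]
Given $F$, this is an average of $N$ independent centered vectors. The $i$th is a time average whose $t$th term is bounded by $\ell^C$ and depends only on $(Y_{it},Y_{it+k})$. Lemma \ref{l.mix} gives $E|V_k(\mu)|^2\le\ell^C/n$. There are at most $D(3/\nu)^R$ pairs $(k,\mu)$, so wpa1
\begin{equation}
\max_{k,\mu}|V_k(\mu)|\le\ell^{Cb}n^{-1/2}. \label{linear}
\end{equation}

\item Step 3 (design): The set $\Pi(A_0)\subset[-1,1]^R$ contains a ball of radius $B^{-2}$. It therefore contains $\mathcal C_{\mu_0}$ for some nonrandom grid point $\mu_0$. Apply Assumption \ref{a.model}(iv) twice, and use that $\Pi$ is Lipschitz. Given $(F_s)_{s\le t-B}$, the law of $(P_t,P_{t+k})$ then dominates $c$ times Lebesgue measure on $\mathcal C_{\mu_0}\times\mathcal C_{\mu_0}$. By orthonormality, at $\mu=\mu_0$,
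\[
E\left[(\mathcal K\phi\phi')(z_t)\mid(F_s)_{s\le t-B}\right]\succeq c\nu^{2R}I.
\]
The deviations of $(\mathcal K\phi\phi')(z_t)$ from these conditional means are uncorrelated at distances of $k+B$ or more. Their time average has mean squared norm at most $\ell^C/T$. By (\ref{hoeff}), replacing $z_t$ with $\hat z_t$ changes the average by at most $\ell^C\nu^{-1}N^{-1/2}$. Both errors are $o(\nu^{2R})$ for all $k$, wpa1. The definition of $\hat\mu$ now gives
\begin{equation}
\min_k\lambda_{\min}(\hat M_k(\hat\mu))\ge\min_k\lambda_{\min}(\hat M_k(\mu_0))\ge c\nu^{2R}. \label{design}
\end{equation}

\item Step 4 (proof of (\ref{first})): Take $\mu=\hat\mu$. By (\ref{design}), some $\hat z_t$ lies in $[-1,1]^{2R}$. By (\ref{hoeff}), $\hat\mu$ is admissible. Put $\hat a=\Pi^{-1}(\hat\mu)$. The regression reproduces polynomials of degree $D$, so
\[
\hat\gamma_k-G_k(\hat a,\hat a)=\phi(0)'\hat M_k(\hat\mu)^{-1}\frac1{T_0}\sum_t(\mathcal K\phi)(\hat z_t)\left[S_{tk}-\bar\Gamma_k(\hat P_t,\hat P_{t+k})\right].
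\]
If $\mathcal K(\hat z_t)\ne0$, then $\hat P_t,\hat P_{t+k},P_t,P_{t+k}$ all lie in $\mathcal C_{\hat\mu}$. By (\ref{taylor}), (\ref{hoeff}) and a second order expansion of $\Gamma_k$, the bracket equals
\[
d_{tk}-\nabla\Gamma_k(P_t,P_{t+k})'e_{tk}+O(\ell/N).
\]
Replacing $\hat z_t$ with $z_t$ in the linear part costs at most $\ell^C/(\nu N)$. The time average is therefore $V_k(\hat\mu)+O(\ell^{Cb}/N)$. Since $1/N\le\sqrt{B/n}$, the bounds (\ref{linear}) and (\ref{design}) give (\ref{first}).

\item Step 5 (pilot): We now argue on the event (\ref{first}) and write $c_j=c_j(\hat a)$. Note that $\ell^{-Cb}\le|\alpha_0|^m\le\ell^{-b/B}$. Lemma \ref{l.exp} with $J=1$ gives, for $k=m,m+1$,
\[
\hat\gamma_{k+1}-\hat\gamma_k=c_1(\alpha_0-1)\alpha_0^k+O(|\alpha_0|^{2m}+\varepsilon_n).
\]
For $b_0$ large it follows that
\[
|\tilde\alpha-\alpha_0|\le C\kappa^{-1}\left(|\alpha_0|^m+\varepsilon_n|\alpha_0|^{-m}\right)\le\ell^{-2}.
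\]
Hence $J=\sqrt{\ell/\tau}+O(1)$, $\tau J^2\ge\ell-1$ and $m+J+1\le D$. The search interval contains $\alpha_0$. Each $\alpha$ in it satisfies $|\alpha-\alpha_0|\le2\ell^{-2}$, so that $|\alpha/\alpha_0|^r\le2$ for $0\le r\le(J+1)^2$.

\item Step 6 (remainder): Let $\alpha$ be in the search interval. We have $\sum_r|\psi_r(\alpha)|\le\prod_{j\ge0}(1+|\alpha|^j)\le C$. Up to sign, $\psi_r(\alpha)$ is a sum of at most $2^{J+1}$ products of $J+1-r$ distinct members of $\{1,\alpha,\dots,\alpha^J\}$. Thus
\[
|\psi_r(\alpha)|\le2^{J+2}|\alpha_0|^{(J+1-r)(J-r)/2}.
\]
Apply Lemma \ref{l.exp} at the lags $m+r$, and use the identity
\[
\tfrac12(J+1-r)(J-r)+r(J+1)=\tfrac12J(J+1)+\tfrac12r(r+1).
\]
The remainders contribute at most $(CJ)^{CJ}|\alpha_0|^{m(J+1)}|\alpha_0|^{J^2/2}$ to $\hat\Psi(\alpha)$. This is at most $Cn^{-1/2}$, because $(CJ)^C|\alpha_0|^m\le1$ for $b_0$ large. Since $\psi(1;\alpha)=0$,
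\begin{equation}
\hat\Psi(\alpha)=\sum_{j=1}^Jc_j\alpha_0^{jm}\psi(\alpha_0^j;\alpha)+O(\varepsilon_n). \label{moment}
\end{equation}
In particular, $|\hat\Psi(\alpha_0)|\le C\varepsilon_n$.

\item Step 7 (slope): For $l\ge2$ and large $n$, $|\alpha^l/\alpha_0|\le(1-\frac1{2B})^{l-1}$. Therefore
\[
|\psi(\alpha_0;\alpha)|=|1-\alpha_0|\,|\alpha-\alpha_0|\,|\alpha_0|^{J-1}\prod_{l=2}^J|1-\alpha^l/\alpha_0|\ge c|\alpha_0|^J|\alpha-\alpha_0|.
\]
For $2\le j\le J$, split the factors $\alpha_0^j-\alpha^l$ of $\psi(\alpha_0^j;\alpha)$ into three groups. In absolute value, those with $l<j$ have product at most $2^j$. The one with $l=j$ is at most $2j|\alpha_0|^{j-1}|\alpha-\alpha_0|$. Those with $l>j$ have product at most $|\alpha_0|^{j(J-j)}\prod_{r\ge1}(1+2|\alpha_0|^r)$. Hence
\[
|\psi(\alpha_0^j;\alpha)|\le Cj2^j|\alpha_0|^J|\alpha-\alpha_0|.
\]
As $j2^j|c_j|\le\ell^{Cj}$, the terms with $j\ge2$ in (\ref{moment}) add up to at most $\ell^C|\alpha_0|^{2m+J}|\alpha-\alpha_0|$. For $b_0$ large this is less than half of the term with $j=1$. We conclude that
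\[
c\kappa|\alpha_0|^{m+J}|\hat\alpha-\alpha_0|-C\varepsilon_n\le|\hat\Psi(\hat\alpha)|\le|\hat\Psi(\alpha_0)|\le C\varepsilon_n.
\]
Since $|\alpha_0|^{-J}\le Ce^{\sqrt{\tau\ell}}$, Theorem \ref{t.upper} follows. \hfill$\square$
\end{itemize}

\subsection{Proof of the Lower Bound}\label{s.lower}

Here constants depend only on $(\alpha_0,R)$. We construct a family in which the law of the reports depends on $\alpha$ and on the shock distribution only through the values of a Laplace transform at $1,\alpha,\alpha^2,\dots$. We then offset a change in $\alpha$ by interpolation.\footnote{The shocks extend the exponential autoregression of Gaver and Lewis (1980). Exponential overshoots of autoregressions are a known tool in optimal stopping; see Christensen, Irle and Novikov (2011).}

\begin{itemize}
\item Step 1 (the family): Let $\alpha\in[\alpha_0/2,\alpha_0]$. Let $\pi$ be a smooth density supported in $[1,4]$, with Laplace transform $W(s)=\int e^{-sx}\pi(x)dx$. Take $\epsilon_{it}=\xi_{it}-\zeta_{it}$ with independent components. Here $\zeta_{it}\sim\pi$, and $\xi_{it}$ is zero with probability $\alpha$ and standard exponential otherwise.

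Set $\lambda_i=0$. Let $F_t$ be iid uniform on the unit ball, with $f_t=F_t-\alpha F_{t-1}$. Let $\omega_i$ cycle through the unit coordinate vectors. Let $v_{it}$ be iid Bernoulli with mean $\theta=2e^{4/(1-\alpha_0)}\sqrt\kappa$, and set
\[
Y_{it}=\tfrac12I_{it}+\tfrac14\omega_i'F_t,\qquad I_{it}=v_{it}1\{Y_{it}^*>0\}.
\]
The data are a function of $F$ and $\{I_{it}\}$. These are independent, and the law of $F$ is fixed. It is therefore enough to compare the laws of $\{I_{it}\}$. We drop the index $i$. We choose $\kappa_0$ so that $\theta$ is below a small constant; in particular, $\alpha_0/(1-\theta)\le(1+\alpha_0)/2$.

\item Step 2 (renewal structure): Let $\mathcal E$ be an independent standard exponential variable. Comparing Laplace transforms shows that $\alpha\mathcal E+\xi_t$ is standard exponential. So if $X_t$ is standard exponential, $X_{t+k}$ is distributed as $\mathcal E-\sum_{l<k}\alpha^l\zeta_l$. The stationary law is that of $\mathcal E-Z$, where $Z=\sum_{l\ge0}\alpha^l\zeta_l$.

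For any independent $Z'\ge0$, the variable $\mathcal E-Z'$ is positive with probability $Ee^{-Z'}$. Given that it is positive, it is again standard exponential. Put
\[
u_k=\prod_{0\le l<k}W(\alpha^l),\qquad 1\le k\le\infty.
\]
The Markov property and induction give, for $t_1<\dots<t_r$,
\[
P(I_{t_1}=\dots=I_{t_r}=1)=\theta^ru_\infty\prod_{j<r}u_{t_{j+1}-t_j}.
\]
By inclusion and exclusion, the past and the future of $\{I_t\}$ are independent given $I_t=1$.

The density of $X_t$ at zero is $u_\infty\ge e^{-4/(1-\alpha_0)}$, and $\mathrm{Cov}(1\{X_t>0\},X_t)=u_\infty EZ\ge u_\infty$. Thus $c_1\ge\theta^2u_\infty^2/4\ge\kappa$. If $R\ge1$, then $\Pi$ is affine and $|\Pi(a)-\Pi(\bar a)|\ge|a-\bar a|/(8R)$. So the model belongs to $\mathcal P_n(B,\kappa)$ for $B\ge B_0$, provided that
\begin{equation}
\sup|\pi^{(j)}|\le C(Cj)^{2j}\quad\text{for all }j\ge0,\qquad\text{with }0^0=1. \label{gevrey}
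\end{equation}

\item Step 3 (divergence): Let $q_k=P(I_k=1\mid I_1=\dots=I_{k-1}=0)$. We compute it either under the stationary law ($\iota=0$) or conditionally on $I_0=1$ ($\iota=1$). By Step 2, $P(I_t=1\mid I_1,\dots,I_{t-1})$ always equals one of these hazards, with $(k,\iota)$ determined by the history. Since $I_k\le v_k$, we have $q_k\le\theta$.

Put $w_k=u_k-u_\infty$. Then $0\le w_k\le C\alpha_0^k$, because $1-W(s)\le4s$. Let $r_k=\prod_{l\le k}(1-q_l)$. Decomposing the event $\{I_k=1\}$ by the first positive date with a one gives
\[
\theta(u_\infty+\iota w_k)=r_{k-1}q_k+\sum_{j<k}r_{j-1}q_j\,\theta(u_\infty+w_{k-j}).
\]
Use $\sum_{j<k}r_{j-1}q_j=1-r_{k-1}$ and divide by $r_{k-1}$. With $\Lambda_{jk}=\prod_{l=j}^{k-1}(1-q_l)^{-1}\le(1-\theta)^{-(k-j)}$, we obtain
\begin{equation}
q_k=\theta\Big[u_\infty+\iota w_k\Lambda_{1k}-\sum_{j<k}q_jw_{k-j}\Lambda_{jk}\Big]. \label{hazard}
\end{equation}
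In particular, $q_k\ge\theta(u_\infty-C\theta)\ge c\theta$.

Mark a second member of the family by primes, and define
\[
\Xi=|u_\infty-u_\infty'|+\sum_{k\ge1}(1-\theta)^{-k}|w_k-w_k'|,\qquad \Delta=\sup_{k,\iota}|q_k-q_k'|.
\]
We have $|\Lambda_{jk}-\Lambda_{jk}'|\le(k-j)(1-\theta)^{-(k-j)-1}\Delta$ and $\sum_kk\alpha_0^k(1-\theta)^{-k}\le C$. Subtracting the two versions of (\ref{hazard}) gives $\Delta\le2\theta\Xi+C\theta\Delta$. Hence $\Delta\le4\theta\Xi$ for small $\theta$. The divergence between Bernoulli laws with means $q$ and $q'$ is at most $(q-q')^2/\{q'(1-q')\}$. By the chain rule over the $NT$ observations,
\begin{equation}
\mathrm{KL}\le Cn\Delta^2/\theta\le Cn\Xi^2. \label{kl}
\end{equation}

\item Step 4 (interpolation): Let $\pi_0(x)\propto\exp\{-\frac1{x-1}-\frac1{4-x}\}$ on $(1,4)$, and let $\beta$ be the analogous density on $(2,3)$. These standard bump functions satisfy (\ref{gevrey}). Denote their Laplace transforms by $W_0$ and $W_\beta$. The model $P_0$ is given by $(\alpha_0,\pi_0)$. For a large constant $C_1$, set
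\[
K=\left\lfloor\sqrt{\ell/\tau}-C_1\log\ell\right\rfloor,\qquad \delta=n^{-1/2}K^{-3}\left(\frac{1-\theta}{\alpha_0}\right)^K,\qquad \alpha_1=\alpha_0-\delta.
\]
This $\delta$ satisfies the bounds in the theorem, and $\delta K^2\to0$.

Let $s_l=\alpha_1^l$ and $y_l=W_0(\alpha_0^l)-W_0(s_l)$. Then $|y_l|\le4\delta l\alpha_0^{l-1}$. Let $V(s)=\sum_{r=0}^KV_rs^r$ be the polynomial with
\[
V(s_l)=\frac{y_l}{s_lW_\beta(s_l)},\qquad l=0,\dots,K.
\]
These values are at most $C\delta K$ in absolute value. Define
\[
\pi_1=\pi_0+\sum_{r=0}^KV_r\beta^{(r+1)}.
\]
This function integrates to one. Its Laplace transform is $W_1(s)=W_0(s)+sV(s)W_\beta(s)$, so $W_1(\alpha_1^l)=W_0(\alpha_0^l)$ for $l\le K$.

To bound $V$, consider the Lagrange polynomials $L_l(s)=\prod_{j\ne l}(s-s_j)/(s_l-s_j)$, where $0\le j,l\le K$. Their denominators satisfy
\[
\prod_{j\ne l}|s_l-s_j|=\prod_{j\ne l}\alpha_1^{\min(j,l)}\big(1-\alpha_1^{|j-l|}\big)\ge c\prod_{j\ne l}\alpha_1^{\min(j,l)}\ge c\,\alpha_0^{K^2/2}.
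\]
The absolute coefficients of each numerator add up to at most $\prod_j(1+s_j)\le C$. For $0\le s\le s_K$ we have $|s-s_j|\le s_j$, and hence $|L_l(s)|\le C\prod_{j>l}\alpha_1^{j-l}\le C\alpha_0^{K-l}$. It follows that
\begin{equation}
\sum_r|V_r|\le C\delta K^2e^{\tau K^2/2},\qquad \sup_{0\le s\le s_K}|V(s)|\le C\delta K. \label{lagrange}
\end{equation}

\item Step 5 (the second model): Using $(r+j)^{r+j}\le2^{r+j}r^rj^j$, we get
\[
\sup|(\pi_1-\pi_0)^{(j)}|\le\Big\{(CK)^{2K+2}\sum_r|V_r|\Big\}(Cj)^{2j},\qquad j\ge0.
\]
By (\ref{lagrange}), the logarithm of the term in braces is at most
\[
-\frac\ell2+\frac{\tau K^2}2+CK\log K\le-\big(C_1\sqrt\tau-C-o(1)\big)\sqrt\ell\,\log\ell,
\]
where $C$ does not depend on $C_1$. For $C_1$ large this tends to $-\infty$. Since $\pi_0$ is bounded below on $[2,3]$, $\pi_1$ is a density that satisfies (\ref{gevrey}) for large $n$. Let $P_1$ be given by $(\alpha_1,\pi_1)$.

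\item Step 6 (conclusion): The difference $|W_1(\alpha_1^l)-W_0(\alpha_0^l)|$ is zero for $l\le K$. By (\ref{lagrange}), it is at most $C\delta l\alpha_0^l$ for $l>K$. All factors of $u_k$ and $u_k'$ lie in $[0,1]$. Hence $u_k=u_k'$ for $k\le K+1$, and $|u_k-u_k'|\le C\delta K\alpha_0^K$ for all $k\le\infty$. In particular, $|w_k-w_k'|\le C\delta K\alpha_0^K$ for $k\le K+1$.

For $k>K+1$, the representation $w_k=u_k\{1-\prod_{l\ge k}W(\alpha^l)\}$ gives
\[
|w_k-w_k'|\le C\delta K\alpha_0^{K+k}+C\delta\sum_{l\ge k}l\alpha_0^l\le C\delta k\alpha_0^k.
\]
Therefore
\[
\Xi\le C\delta K^2\left(\frac{\alpha_0}{1-\theta}\right)^K=\frac C{K\sqrt n},
\]
and (\ref{kl}) yields $\mathrm{KL}\le C/\ell$. By Pinsker's inequality, the total variation distance tends to zero. The events $\{|\check\alpha-\alpha_s|<\delta/2\}$, $s=0,1$, are disjoint, which gives the last claim of Theorem \ref{t.lower}. \hfill$\square$
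\end{itemize}

\subsection{Sufficient Conditions for Assumption \ref{a.rel}(ii)}\label{s.weights}

We prove Proposition \ref{p.weights}. Reserve the periods $jD^2$, $j=1,\dots,2D$. Let $\mathcal S$ consist of the first $D$ of them and $\mathcal U$ of the rest. For $\mathbf s=(s_0,\dots,s_R)\in\mathcal S^{R+1}$ and $x\in\mathbb R^R$, put
\[
\|x\|_{\mathbf s}=\max_{u\in\mathcal U}\Big|\frac1N\sum_i\sum_{r=1}^Rx_r(Y_{is_r}-Y_{is_0})Y_{iu}\Big|.
\]
Let $\eta$ be a small constant that depends only on $B$. Among the tuples with $\max_{|x|=1}\|x\|_{\mathbf s}\le\eta$, choose one that maximizes $\min_{|x|=1}\|x\|_{\mathbf s}$. Set $\omega_{ir}=(Y_{is_r}-Y_{is_0})/2$, and estimate from the periods after $(2D+1)D^2$.\footnote{Initial observations serve as weights in Fan and Liao (2022). Comparing two periods through their cross moments with other periods adapts the distance of Zhang, Levina and Zhu (2017).}

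By Lemma \ref{l.mix}, we may treat the variables $(X_{it},v_{it})$ at the reserved periods and in the estimation block as mutually independent. The total variation cost is at most $CND|\alpha_0|^{D^2}\to0$. Define
\[
G_\infty(a,\bar a)=\frac1N\sum_iH_i(\lambda_i'a)H_i(\lambda_i'\bar a),\qquad M(a,\bar a)=\frac1N\sum_i\dot H_i(\lambda_i'a)\dot H_i(\lambda_i'\bar a)\lambda_i\lambda_i'.
\]
The matrix $M$ is the mixed second derivative of $G_\infty$. By (\ref{strong}), $I/B\preceq M\preceq CI$, and the same holds for any average $\bar M$ of such matrices.

By Hoeffding's inequality, wpa1 $N^{-1}\sum_iY_{is}Y_{iu}=G_\infty(F_s,F_u)+o(1)$ uniformly over $\mathcal S\times\mathcal U$. By Assumption \ref{a.model}(iv), wpa1 every ball of a given fixed radius inside $A_0$ contains some $F_s$ with $s\in\mathcal S$ and some $F_u$ with $u\in\mathcal U$.

Let $\Delta$ now denote the $R\times R$ matrix with columns $F_{s_r}-F_{s_0}$. For a unit vector $x$, put $\varphi(a)=\sum_rx_r\{G_\infty(F_{s_r},a)-G_\infty(F_{s_0},a)\}$. Taylor's theorem gives $|\varphi|\le C|\Delta x|+C\|\Delta\|^2$ and
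\[
\varphi(F_u)-\varphi(F_{\bar u})=(\Delta x)'\bar M(F_u-F_{\bar u})+O(\|\Delta\|^2).
\]
When $x$ is a coordinate vector, this identity holds without remainder for a suitable average $\bar M$. If $\Delta x\neq0$, choose $u,\bar u\in\mathcal U$ with $F_u-F_{\bar u}$ close to $\Delta x/(B|\Delta x|)$. We obtain
\[
c|\Delta x|-C\|\Delta\|^2-o(1)\le\|x\|_{\mathbf s}\le C|\Delta x|+C\|\Delta\|^2+o(1).
\]
The constants do not depend on $\eta$, and for coordinate vectors the lower bound holds without the term $\|\Delta\|^2$.

Every feasible tuple therefore has $\|\Delta\|\le C\eta$. Some tuple has $\Delta$ close to a small fixed multiple of $\eta I$. It is feasible, and its objective is at least $c\eta$. For small $\eta$, the smallest singular value of the selected $\Delta$ is consequently at least $c\eta$.

Apply Hoeffding's inequality once more, with a union bound over $\mathcal S$ and a net of $A$. Uniformly in $a\in A$, wpa1,
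\[
\nabla\Pi(a)=\frac1N\sum_i\omega_i\dot H_i(\lambda_i'a)\lambda_i'=\tfrac12\Delta'M(F_{s_0},a)+O(\eta^2)+o(1).
\]
Integrating along the segment from $\bar a$ to $a$ gives $|\Pi(a)-\Pi(\bar a)|\ge c\eta|a-\bar a|$ for small $\eta$.

Finally, condition on the factors up to period $2D^3$ and on the reserved $(X_{it},v_{it})$. The weights are then fixed. The estimation block has at least $T/2$ periods and satisfies Assumptions \ref{a.model} and \ref{a.rel} with a larger constant $B$. Theorem \ref{t.upper} applies. \hfill$\square$

\end{document}
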